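# Sharp quantum Wasserstein distances between random states

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum Wasserstein norm of order 1 extends the Hamming distance to $n$ qudits, and Beatty and Stilck França derived from it coupling distances $W_p^H$ of every order $p$. For two random states induced by environments of dimension $d^{cn}$, they proved a linear lower bound when $c<1$ and, at order 1, exponential decay when $c>3$. We determine how far these estimates can be improved, for fixed local dimension $d$ and large $n$. We give a formula, accurate to an additive constant, for the Wasserstein norm of any traceless Hermitian operator of unit trace norm written in a Haar random basis. Two random pure states lie at twice the radius in the quantum Hamming bound, which for qubits is $(0.3785\ldots)n+(0.391\ldots)\ln n+O(1)$. For $c<1$ the norm is asymptotically twice the known lower bound, while every $W_p^H$ keeps the pure-state value. For $c>1$ all these distances are of order $d^{-(c-1)n/2}$. The fall of $W_p^H$ from order $n$ to order 1 takes only a bounded number of environment qudits. The proof also removes the logarithmic loss from a theorem of Ma, Tan and Wright on Haar random codes, in the case of local errors near the Hamming bound.

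## 1. Introduction

Transport distances distinguish quantum states by how much of a system must be changed to turn one into the other. Evaluating them on random states shows which scale is typical, and tests whether the general inequalities of the theory are tight.

Two extensions of the Hamming distance to $n$ qudits concern us here. The first is the norm $\|\cdot\|_{W_1^H}$ of De Palma, Marvian, Trevisan and Lloyd [2], which is dual to a Lipschitz constant for observables. The second is the family $W_p^H$ of Beatty and Stilck França [1], which uses this norm as a cost between pure states and optimises over separable couplings. The two agree on pure states.

Random states were studied in [1] by tracing an environment of dimension $s=d^{cn}$ out of a Haar random pure state. For $c<1$, the entropy continuity bound of [3] shows that both distances are on average at least $\lambda_cn$, for an explicit constant $\lambda_c$ which vanishes as $c\to1$. The corresponding bound for pure states also appears in [4]. For $c>3$, the coupling distance of order 1 is exponentially small. This leaves open the true constants, the position of the transition, and whether the two distances behave alike.

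In this work we answer these questions for fixed $d$ and large $n$. Write $D=d^n$, and let $R(v)$ be the least $r$ such that there are at least $v$ Pauli errors of weight at most $r$. Our main result, Proposition 6, states that if $X$ is traceless and Hermitian, with eigenvalues $x_k$ and $\|X\|_1=1$, then for a Haar random unitary $U$,

$$
\|UXU^\dagger\|_{W_1^H}=\sum_k|x_k|\,R(D|x_k|)+O(1)
$$

with high probability. The error depends only on $d$.

It follows that two independent induced states are typically at distance $2R(D/s)+O(1)$ in the norm. For the norm, the constant $\lambda_c$ can therefore be doubled, and no more. The coupling distances behave differently. For every $1\le p\le\infty$ they equal $2R(D)+O(1)$ whenever $s\le D/n^3$, so in this range they do not depend on the rank. They are still of order $n$ when $s$ is a small constant multiple of $D$, and are of order $\sqrt{D/s}$ once $s$ exceeds a large constant multiple of $D$.

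The lower bound has two new ingredients. One is a Lipschitz observable which sees the Hamming neighbourhoods of all eigenvectors at once, with prescribed signs. The other is an estimate showing that these neighbourhoods stay almost orthogonal until they fill a constant fraction of the Hilbert space.

We finish with two applications. On typical states of suitable rank, both Kantorovich duality and the triangle inequality along a three-step path fail for $W_p^H$ by a factor of order $n$. Also, Haar random codes of every dimension approximately correct local errors up to a constant factor of the quantum Hamming bound. This answers a question of Ma, Tan and Wright [5] in the case of local errors and fixed $d$.

## 2. Basic concepts and notation

Throughout, $d\ge2$ is fixed, $n$ is sufficiently large, $\mathcal H=(\mathbb C^d)^{\otimes n}$ and $D=d^n$. The positive constants $\kappa$ and $C$ may change from line to line. They, and all implied constants, depend only on $d$. *With high probability* means with probability at least $1-e^{-\kappa n}$.

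### 2.1 Quantum optimal transport

For traceless Hermitian $X$, the norm of [2] is

$$
\|X\|_{W_1^H}=\min\Big\{\tfrac12\sum_{i=1}^n\|X^{(i)}\|_1:\ X=\sum_iX^{(i)},\ X^{(i)}\text{ Hermitian},\ \operatorname{Tr}_iX^{(i)}=0\Big\}.
$$

By [2, Proposition 2],

$$
\tfrac12\|X\|_1\le\|X\|_{W_1^H}\le\tfrac n2\|X\|_1, \tag{1}
$$

with equality on the left if $\operatorname{Tr}_iX=0$ for some $i$.

A Hermitian $\Lambda$ is *1-Lipschitz* if, for each $i$, some Hermitian $\Lambda_i$ acting trivially on qudit $i$ satisfies $\|\Lambda-\Lambda_i\|_\infty\le\frac12$. By [2, Proposition 9],

$$
\|X\|_{W_1^H}=\max\{\operatorname{Tr}[\Lambda X]:\Lambda\text{ is 1-Lipschitz}\}. \tag{2}
$$

We abbreviate $|\psi\rangle\langle\psi|$ to $\psi$.

**Definition 1** ([1]). A *transport plan* from $\rho$ to $\sigma$ is a countable family $(q_j,|\psi_j\rangle,|\varphi_j\rangle)$ with $q_j>0$, $\sum q_j\psi_j=\rho$ and $\sum q_j\varphi_j=\sigma$. The distance $W_p^H(\rho,\sigma)$ is the infimum over plans of

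$$
\Big(\sum_jq_j\|\psi_j-\varphi_j\|_{W_1^H}^p\Big)^{1/p},
$$

read as $\sup_j\|\psi_j-\varphi_j\|_{W_1^H}$ when $p=\infty$.

Convexity gives $\|\rho-\sigma\|_{W_1^H}\le W_p^H(\rho,\sigma)\le W_\infty^H(\rho,\sigma)$.

### 2.2 Quantum information framework

Let $\mathbb G=(\mathbb Z_d^2)^n$. For $a\in\mathbb G$, let $P_a$ be the corresponding Pauli operator, a tensor product of powers of the shift and clock operators. The weight $|a|$ is the number of nonzero coordinates of $a$. We have

$$
P_aP_b\propto P_{a+b},\qquad \operatorname{Tr}[P_a^\dagger P_b]=D\delta_{ab},\qquad P_aP_b=\chi(a,b)P_bP_a,
$$

where $\chi$ is a nondegenerate alternating bicharacter. Applying the factors of $P_a$ one at a time and using (1), we get for every state $\rho$

$$
\|\rho-P_a\rho P_a^\dagger\|_{W_1^H}\le|a|. \tag{3}
$$

We write $\mathcal E_j$ for the channel that replaces the first $j$ qudits by maximally mixed ones.

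### 2.3 Random states

An *induced state* with parameter $s$ is the marginal on $\mathcal H$ of a Haar random pure state on $\mathcal H\otimes\mathbb C^s$. Equivalently, it is $YY^\dagger/\|Y\|_2^2$ for a $D\times s$ standard complex Gaussian matrix $Y$. We use two standard facts.

**(F1)** If $F$ is a function of one or two independent Haar unitaries of size $N$, and is $L$-Lipschitz in the Hilbert–Schmidt norm, then $\mathbb P[|F-\mathbb EF|\ge t]\le2e^{-\kappa Nt^2/L^2}$ [11, Theorem 5.17].

**(F2)** For $a\ge b$, with probability at least $1-2e^{-t}$, all singular values of an $a\times b$ standard complex Gaussian matrix lie within $C\sqrt{b+t}$ of $\sqrt a$ [12, Chapter 6].

## 3. Motivations and definitions

Consider an eigenvalue $x$ of a traceless operator of unit trace norm. To flatten it, we must spread it over about $D|x|$ dimensions. By (3), random errors of weight at most $r$ cost at most $r$ per unit of mass, and they reach at most as many dimensions as there are errors. This suggests the following scale.

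**Definition 2.** Let $B_r=\{a\in\mathbb G:|a|\le r\}$ and

$$
V_r=|B_r|=\sum_{0\le j\le r}\binom nj(d^2-1)^j,
$$

so that $V_r=0$ for $r<0$. The *Hamming radius* of $v\in[0,D^2]$ is the least integer $R(v)\ge0$ with $V_{R(v)}\ge v$.

Let $g(t)=-t\ln t-(1-t)\ln(1-t)+t\ln(d^2-1)$. For $0\le c<1$, define $\lambda_c\in(0,\frac12)$ by $g(\lambda_c)=(1-c)\ln d$, and put $\lambda=\lambda_0$. These are the constants of [1].

Successive terms of $V_r$ grow by a factor of at least 3 up to $r=n/2$. Stirling's formula therefore gives $V_r=\Theta(n^{-1/2}e^{ng(r/n)})$ for integers $r$ with $r/n$ in a compact subset of $(0,\frac12]$. Hence, for fixed $c$,

$$
R(D^{1-c})=\lambda_cn+\frac{\ln n}{2g'(\lambda_c)}+O(1). \tag{4}
$$

The same growth shows that, for $0<v\le D$ and integers $t\ge0$,

$$
V_{R(v)-1-t}\le2^{-t}v,\qquad R(2v)\le R(v)+1,\qquad R(v)\le1+\max\{\log_2v,0\}. \tag{5}
$$

We also put $\hat\mu_r(u)=V_r^{-1}\sum_{a\in B_r}\chi(a,u)$. This is real, and Parseval's identity gives $\sum_u\hat\mu_r(u)^2=D^2/V_r$.

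### 3.1 Other approaches

The lower bounds in [1, 4] compare a single state with $\mathbb I/D$. So does the distance operator of Eldar and Harrow [8], whose use as a Lipschitz observable is discussed in [1]. Such a comparison detects one Hamming radius, and we will see that there are two. Subtracting two distance operators may double the Lipschitz constant, and even a relative increase of $\epsilon$ costs order $\epsilon n$ in the bound. Lemma 5 modifies the distance operator so that errors are paid for one layer at a time.

The closest work on almost orthogonality is that of Ma, Tan and Wright [5]; the spectra of corrupted Haar random codes are also studied in [7]. Take $K$ Haar random orthonormal vectors with $KV_r\le\delta D$. Using the matrix concentration of [6], [5, Theorem 1.11] shows that their images under the errors in $B_r$ are orthonormal up to $O(\sqrt\delta+\sqrt{\delta n^3/K})$, provided this is small. For bounded $K$, that leaves out the last $\Theta(\ln n)$ layers of the ball, which is the size of the second term of (4). Proposition 4 covers those layers by a different method.

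The table summarises the results for fixed $c$ and $s=d^{cn}$. The bounds of [1] are in expectation, and ours hold with high probability.

| Regime | Quantity | Bound in [1] | This work |
|---|---|---|---|
| $0\le c<1$ | norm | $\ge\lambda_cn$ | $2\lambda_cn+\ln n/g'(\lambda_c)+O(1)$ |
| $0\le c<1$ | $W_p^H$ | $\ge\lambda_cn$ | $2\lambda n+\ln n/g'(\lambda)+O(1)$ |
| $1<c\le3$ | $W_p^H$ | none | $\Theta(d^{-(c-1)n/2})$ |
| $c>3$ | $W_p^H$ | $\le\mathrm{poly}(n)\,d^{-(c-3)n/3}$ for $p=1$ | $\Theta(d^{-(c-1)n/2})$ |

## 4. General properties

In this section, $X$ is traceless and Hermitian with $\|X\|_1=1$ and eigenvalues ordered so that $|x_1|\ge\dots\ge|x_D|$. For Haar random $U$, we write $UXU^\dagger=\sum_kx_k\psi_k$ with $(|\psi_k\rangle)$ a Haar random orthonormal basis. Put

$$
\Phi(X)=\sum_k|x_k|\,R(D|x_k|).
$$

For the upper bound, we spread each eigenvector over its ball and estimate the remainder in a negative Sobolev norm. Smoothing of this kind is familiar from classical matching problems [15].

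**Lemma 3.** $\mathbb E\|UXU^\dagger\|_{W_1^H}\le\Phi(X)+C$.

*Proof.* Let $r_k=R(D|x_k|)$ and

$$
Y=\sum_k\frac{x_k}{V_{r_k}}\sum_{a\in B_{r_k}}P_a\psi_kP_a^\dagger .
$$

By (3), $\|UXU^\dagger-Y\|_{W_1^H}\le\Phi(X)$. It remains to bound the norm of the traceless operator $Y$.

If $\Lambda=\sum_uh_uP_u$ is 1-Lipschitz, then $\sum_{u:u_i\ne0}|h_u|^2\le D^{-1}\|\Lambda-\Lambda_i\|_2^2\le\frac14$. Summing over $i$ gives $\sum_u|u||h_u|^2\le n/4$. By (2) and Cauchy–Schwarz,

$$
\|Y\|_{W_1^H}^2\le\frac14\sum_{u\ne0}\frac n{|u|}\,|\operatorname{Tr}[P_uY]|^2 .
$$

We have $\operatorname{Tr}[P_uY]=\operatorname{Tr}[P_u\sum_kx_k\hat\mu_{r_k}(u)\psi_k]$. Unitary conjugation acts irreducibly on traceless matrices, so for $u\neq0$ Schur's lemma gives

$$
\mathbb E|\operatorname{Tr}[P_uY]|^2\le\frac D{D^2-1}\sum_kx_k^2\,\hat\mu_{r_k}(u)^2 .
$$

Each of these expectations is at most $2/D$, and their sum is at most $2D\sum_kx_k^2/V_{r_k}\le2$. Splitting at $|u|=\lambda n/2$, we obtain

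$$
\mathbb E\|Y\|_{W_1^H}^2\le\frac{nV_{\lambda n/2}}{2D}+\frac1\lambda=O(1).\qquad\square
$$

The matching lower bound needs the following estimate. Its proof is a moment computation independent of the rest of the paper, and is given in Appendix A.

**Proposition 4.** There is $\delta_0>0$ such that the following holds. Let $r_1\ge\dots\ge r_K\ge0$ be integers with $\sum_kV_{r_k}\le\delta D$, where $n^{-10}\le\delta\le\delta_0$. Let $|\psi_1\rangle,\dots,|\psi_K\rangle$ be Haar random orthonormal vectors. With probability at least $1-e^{-n}$, the Gram matrix $G$ of the vectors $P_a|\psi_k\rangle$, $|a|\le r_k$, satisfies $\|G-\mathbb I\|_\infty\le C\sqrt\delta$.

### 4.1 Dual picture

The next lemma is deterministic. It turns almost orthogonality into a Lipschitz observable.

**Lemma 5.** Let $(|\psi_k\rangle)$ be an orthonormal basis, let $r_k\le n$ be integers, possibly negative, and let $\varsigma_k=\pm1$. For $t\ge0$, consider the vectors $P_a|\psi_k\rangle$ with $|a|\le r_k-t$. Denote their span by $\mathcal S_t$, its projector by $\Pi_t$, and their Gram matrix by $G_t$. Put $\epsilon_t=\|G_t-\mathbb I\|_\infty$, with $\epsilon_t=0$ if there are no such vectors.

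If $15\sum_{t=1}^nt\epsilon_{t-1}\le1$, there is a 1-Lipschitz $\Lambda$ such that, for every $k$,

$$
\varsigma_k\langle\psi_k|\Lambda|\psi_k\rangle\ge r_k-1-3\sum_{t>\max\{r_k,0\}}t\,\langle\psi_k|\Pi_t|\psi_k\rangle . \tag{6}
$$

*Proof.* The $\epsilon_t$ are nonincreasing and at most $1/15$. The vectors spanning $\mathcal S_0$ are therefore independent, and we may define $Z$ on $\mathcal S_0$ by

$$
ZP_a|\psi_k\rangle=\varsigma_kP_a|\psi_k\rangle .
$$

It preserves each $\mathcal S_t$. Its restriction to $\mathcal S_t$ is unitarily equivalent to $G_t^{1/2}\Sigma G_t^{-1/2}$, where $\Sigma$ is the diagonal matrix of signs. This differs from $\Sigma$ by $[G_t^{1/2},\Sigma]G_t^{-1/2}$, which has norm at most $3\epsilon_t$. Thus, for $u,v\in\mathcal S_t$,

$$
|\langle u,Zv\rangle|\le(1+3\epsilon_t)\|u\|\|v\|,\qquad
|\langle u,Zv\rangle-\langle Zu,v\rangle|\le6\epsilon_t\|u\|\|v\|. \tag{7}
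$$

Put $w_t=1-15t\epsilon_{t-1}\in[0,1]$ and $f(t)=w_1+\dots+w_t$. Then $f(0)=0$ and $t-1\le f(t)\le t$. With $\Delta_t=\Pi_t-\Pi_{t+1}$ and $\operatorname{Re}A=(A+A^\dagger)/2$, define

$$
\Lambda=\operatorname{Re}\sum_{t=1}^nf(t)\,\Delta_tZ\Delta_t .
$$

*The Lipschitz bound.* Fix a qudit $i$. For $t\ge1$, let $\mathcal S_t'$ be the span of the $P_a|\psi_k\rangle$ for which the weight of $a$ outside $i$ is at most $r_k-t$. Then

$$
\mathcal S_t\subseteq\mathcal S'_t\subseteq\mathcal S_{t-1}.
$$

The space $\mathcal S'_t$ is invariant under $Z$ and under all operators on qudit $i$, and on it $Z$ commutes with those operators. Let $\Pi_t'$ be its projector and $\Delta'_t=\Pi'_t-\Pi'_{t+1}$. It follows that

$$
\Lambda_i=\operatorname{Re}\sum_{t=1}^n\big(f(t)-\tfrac12w_t\big)\,\Delta'_tZ\Delta'_t
$$

acts trivially on qudit $i$.

For a unit vector $v$, put $u_t=(\Pi_t-\Pi'_{t+1})v$ and $u'_t=(\Pi'_t-\Pi_t)v$. These vectors are mutually orthogonal, with $\Delta_tv=u_t+u'_{t+1}$ and $\Delta'_tv=u_t+u'_t$.

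In the expansion of $\langle v,(\Lambda-\Lambda_i)v\rangle$, the terms $\langle u_t,Zu_t\rangle$ and $\langle u'_t,Zu'_t\rangle$ have coefficients $w_t/2$ and $-w_t/2$. Invariance of the subspaces gives $\langle u_t,Zu'_{t+1}\rangle=\langle u'_t,Zu_t\rangle=0$. By (7), the other two cross terms at level $t$ contribute at most

$$
6t\epsilon_t\|u_t\|\|u'_{t+1}\|+6t\epsilon_{t-1}\|u_t\|\|u'_t\| .
$$

Using $2xy\le x^2+y^2$, we conclude that

$$
|\langle v,(\Lambda-\Lambda_i)v\rangle|\le\sum_{t=1}^n\Big(\frac{w_t}2+\frac32\epsilon_{t-1}+6t\epsilon_{t-1}\Big)\big(\|u_t\|^2+\|u'_t\|^2\big)\le\frac12 .
$$

*The expectation values.* Each level $t>\max\{r_k,0\}$ contributes at most $2t\langle\psi_k|\Pi_t|\psi_k\rangle$ in absolute value. This proves (6) if $r_k\le0$.

If $r=r_k\ge1$, then $|\psi_k\rangle\in\mathcal S_r$, so the levels below $r$ contribute nothing. Since $Z$ preserves $\mathcal S_{r+1}$, we have $\Delta_rZ\Delta_r|\psi_k\rangle=\varsigma_k\Delta_r|\psi_k\rangle$. Level $r$ therefore contributes $f(r)(1-\langle\psi_k|\Pi_{r+1}|\psi_k\rangle)$ to the left side of (6), and the claim follows. $\square$

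We can now prove the main result.

**Proposition 6.** For every traceless Hermitian $X$ with $\|X\|_1=1$, and Haar random $U$,

$$
\|UXU^\dagger\|_{W_1^H}=\Phi(X)+O(1),
$$

both in expectation and with probability at least $1-2e^{-\kappa D/n^2}$. The error is uniform in $X$.

*Proof.* By (1), the norm is an $n$-Lipschitz function of $U$. By (F1) and Lemma 3, it suffices to bound its expectation from below.

Let $L$ be a large constant integer. Set $r_k=R(D|x_k|)-1-L$, and choose signs with $\varsigma_kx_k=|x_k|$. By (5),

$$
\sum_kV_{r_k-t}\le2^{-L-t}D .
$$

For each $0\le t<n$, apply Proposition 4 to the nonnegative radii among the $r_k-t$. Outside an event of probability $ne^{-n}$, we have $\epsilon_t\le C\max\{2^{-(L+t)/2},n^{-5}\}$ for all these $t$. For large $L$ and $n$, the hypothesis of Lemma 5 then holds, and (2) gives

$$
\|UXU^\dagger\|_{W_1^H}\ge\Phi(X)-L-2-3\sum_k|x_k|\sum_{t>\max\{r_k,0\}}t\,\langle\psi_k|\Pi_t|\psi_k\rangle .
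$$

For $t>\max\{r_k,0\}$, the projector $\Pi_t$ depends only on the $\psi_j$ with $r_j\ge t$. There are at most $D/2$ of these, and $\psi_k$ is not among them. Given them, $|\psi_k\rangle$ is uniform on the sphere of their orthogonal complement. Hence

$$
\mathbb E\langle\psi_k|\Pi_t|\psi_k\rangle\le2^{1-L-t},
$$

and the double sum has expectation $O(1)$. Since $\Phi(X)\le n$, the excluded event costs at most $n^2e^{-n}$. $\square$

## 5. Special instances

### 5.1 The norm between random states

For pure states, the formula shows that the maximally mixed state is a midpoint up to a bounded error.

**Corollary 7.** For independent Haar random pure states $\psi$ and $\varphi$, in expectation and with high probability,

$$
\|\psi-\mathbb I/D\|_{W_1^H}=R(D)+O(1),\qquad\|\psi-\varphi\|_{W_1^H}=2R(D)+O(1).
$$

*Proof.* Both differences have unitarily invariant laws. The first has one eigenvalue $1-1/D$, and the others equal $-1/D$. The second has nonzero eigenvalues $\pm(1-|\langle\psi|\varphi\rangle|^2)^{1/2}$, where $\mathbb E|\langle\psi|\varphi\rangle|^2=1/D$. Condition on the spectrum, rescale, and apply Proposition 6 and (5). $\square$

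For qubits, $2\lambda=0.3785\ldots$ and $1/g'(\lambda)=0.391\ldots$, so (4) gives the expansion in the abstract. The first identity also shows that the constant $\lambda=0.189\ldots$ in the bound of [4] is optimal.

From now on, $\rho$ and $\sigma$ are independent induced states with parameter $s$.

**Proposition 8.** For every $s\ge1$, with high probability,

$$
\|\rho-\sigma\|_{W_1^H}=2R(D/s)+O(1).
$$

*Proof.* Let $x_k$ be the eigenvalues of $\rho-\sigma$, and let $\tau=\|\rho-\sigma\|_1\le2$. By unitary invariance and Proposition 6, the norm is $\sum_k|x_k|R(D|x_k|/\tau)+O(1)$ with high probability.

Suppose first that $s\le\kappa D$, with $\kappa$ small. Write

$$
\rho-\sigma=Y\operatorname{diag}\big(\|Y_1\|_2^{-2}\mathbb I,\,-\|Y_2\|_2^{-2}\mathbb I\big)Y^\dagger,
$$

where $Y=(Y_1\ Y_2)$ is a $D\times2s$ Gaussian matrix. By (F2), with high probability there are $2s$ nonzero eigenvalues, each of modulus $(1+O(\epsilon))/s$, where $\epsilon=\sqrt{(s+n)/D}$. By (5), the sum equals $2(1+O(\epsilon))R(D/s)+O(1)$, and $\epsilon R(D/s)=O(1)$.

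If $s>\kappa D$, then (F2) gives $|x_k|\le C/D$ with high probability. By (5), the sum is at most $\tau(1+\log_2(C/\tau))=O(1)$. Also $R(D/s)=O(1)$. $\square$

### 5.2 Coupling distances at low rank

A transport plan can use only vectors in the supports of its marginals. We show that all such pairs of vectors cost nearly the same, by the net argument used for random subspaces in [14].

**Proposition 9.** For $s\le D$, with high probability, simultaneously for all $1\le p\le\infty$,

$$
W_p^H(\rho,\sigma)=2R(D)+O\big(1+n(s/D)^{1/3}\big).
$$

*Proof.* The supports are distributed as $U\mathbb C^s$ and $U'\mathbb C^s$ for independent Haar unitaries $U,U'$. For unit vectors $x,y\in\mathbb C^s$, let $F_{x,y}$ be the distance between the pure states defined by $Ux$ and $U'y$. By Corollary 7 its mean is $2R(D)+O(1)$. By (1) it is $O(n)$-Lipschitz in $(U,U')$, and also in $(x,y)$.

Put $\epsilon=\max\{(s/D)^{1/3},1/n\}$. The unit sphere of $\mathbb C^s$ has an $\epsilon$-net of size at most $(3/\epsilon)^{2s}$. The number of pairs of net points is at most $e^{12s/\epsilon}\le e^{12D\epsilon^2}$. By (F1) and a union bound, with probability at least $1-2e^{-D\epsilon^2}$, every such pair has $F_{x,y}$ within $Cn\epsilon$ of its mean. The Lipschitz bound extends this to all $x,y$. Thus every pair in every transport plan has cost $2R(D)+O(n\epsilon)$. $\square$

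### 5.3 Coupling distances at high rank

Near the maximally mixed state, small rotations of single qudits suffice.

**Lemma 10.** Let $\omega,\omega'$ be states with $\omega\ge\mu\mathbb I$, where $\mu>0$. Put $X_j=\mathcal E_j(\omega'-\omega)$ and

$$
\theta=\frac{8d^3}\mu\sum_{j=0}^{n-1}\|X_j\|_\infty .
$$

If $\theta\le1$, then $W_\infty^H(\omega,\omega')\le\theta$.

*Proof.* We may assume $\theta>0$. Let $Q_0,\dots,Q_{d-1}$ project onto an orthonormal basis of one qudit. Put $\mathcal D(A)=\sum_aQ_aAQ_a$ and $S=\sum_ae^{i\theta a/d}Q_a$. For Hermitian $A$, the operator

$$
Y=\sum_{a\ne b}\frac{Q_aAQ_b}{e^{i\theta(a-b)/d}-1}
$$

is Hermitian, satisfies $SYS^\dagger-Y=A-\mathcal D(A)$, and has norm at most $2d^3\|A\|_\infty/\theta$. Adding $\|Y\|_\infty\mathbb I$ makes it positive, preserves this identity, and at most doubles its norm.

Dephasing qudit $j+1$ in the computational basis and then in the Fourier basis takes $X_j$ to $X_{j+1}$. Dephasing does not increase the operator norm, and $X_n=0$. Telescoping therefore gives

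$$
\omega'-\omega=\sum_l(S_lY_lS_l^\dagger-Y_l),\qquad Y_l\ge0,\qquad\sum_l\|Y_l\|_\infty\le\mu .
$$

Here each $S_l$ acts on one qudit and $\|S_l-\mathbb I\|_\infty\le\theta$. Leave the positive operator $\omega-\sum_lY_l$ in place, and move the eigenvectors of each $Y_l$ by $S_l$. By the equality case of (1), each pair in this plan costs at most $\theta$. $\square$

**Proposition 11.** There is $C_0$ such that, for $s\ge C_0D$, with high probability and for all $1\le p\le\infty$,

$$
\kappa\sqrt{D/s}\le\|\rho-\sigma\|_{W_1^H}\le W_p^H(\rho,\sigma)\le C\sqrt{D/s}.
$$

*Proof.* The marginal of $\rho$ on the last $n-j$ qudits is an induced state with parameter $sd^j$. By (F2) with $t=n$ and a union bound, with high probability

$$
D\|\mathcal E_j(\rho)-\mathbb I/D\|_\infty\le Cd^{-j/2}\sqrt{D/s}\qquad(0\le j<n),
$$

and likewise for $\sigma$. For large $C_0$, Lemma 10 applies with $\mu=1/(2D)$ and gives the upper bound.

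For the lower bound, the formula $\mathbb E\operatorname{Tr}\rho^2=(D+s)/(Ds+1)$ [13] gives

$$
\mathbb E\|\rho-\sigma\|_2^2=\frac{2(D^2-1)}{D(Ds+1)}\ge\frac1s .
$$

The function $\|\rho-\sigma\|_2$ is $O(1)$-Lipschitz in the two purifications. By (F1) in dimension $Ds$, it is at least $1/(2\sqrt s)$ with high probability. The case $j=0$ above gives $\|\rho-\sigma\|_\infty\le C/\sqrt{Ds}$. Now use $\|A\|_1\ge\|A\|_2^2/\|A\|_\infty$ and (1). $\square$

## 6. Applications

### 6.1 Duality and the triangle inequality

It was asked in [1] when coupling distances obey the triangle inequality, and when the order 1 distance equals its double dual norm. Borsoni [9] showed that the triangle inequality fails for some ground metrics, while Miller [10] proved it at order 2 for the trace distance. For the Hamming cost, the double dual is at most $2\|\cdot\|_{W_1^H}$ [1]. The following shows that both properties fail by a factor of order $n$ on typical states.

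**Corollary 12.** There is $\alpha>0$ such that, for $s=\lfloor\alpha D\rfloor$, with high probability

$$
\|\rho-\sigma\|_{W_1^H}\le C\qquad\text{and}\qquad W_p^H(\rho,\sigma)\ge\lambda n\quad\text{for all }p.
$$

Moreover, there are states $\rho',\sigma'$ with

$$
W_\infty^H(\rho,\rho')+W_\infty^H(\rho',\sigma')+W_\infty^H(\sigma',\sigma)\le C .
$$

*Proof.* For small $\alpha$, the first two claims follow from Propositions 8 and 9. Choose a constant $j$ with $\alpha d^{2j}\ge2C_0$, and put $\rho'=\mathcal E_j(\rho)$ and $\sigma'=\mathcal E_j(\sigma)$. The channel $\mathcal E_j$ averages over Pauli errors on $j$ qudits, so the outer terms are at most $j$ by (3). For the middle term, apply Proposition 11 to the last $n-j$ qudits. Tensoring both sides of each pair in that plan with the same uniformly random basis state of the first $j$ qudits does not increase its cost. $\square$

### 6.2 Haar random codes

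A code corrects a space of errors with *disturbance* $\epsilon$ if one decoder reverses every channel with Kraus operators in that space, up to $\epsilon$ in half the diamond norm. For errors on $r$ qudits, the bound of [5] requires $V_r\ll D/n^3$ as well as the Hamming condition $KV_r\ll D$. Its authors ask whether the extra condition is necessary. For local errors and fixed $d$, it is not.

**Corollary 13.** Let $K\ge1$ and $KV_r\le\delta D$, with $n^{-10}\le\delta\le\delta_0$. With probability at least $1-e^{-n}$, a Haar random code of dimension $K$ corrects $\operatorname{span}\{P_a:|a|\le r\}$ with disturbance at most $C\sqrt\delta$.

*Proof.* By [5, Theorem 1.10], the disturbance is at most $\epsilon<1$ if the matrix with columns $P_a|\psi_k\rangle$ has all singular values in $[1-\epsilon,1+\epsilon]$. Apply Proposition 4 with equal radii. $\square$

## 7. Conclusion

In a random basis, the Wasserstein norm is determined by the spectrum through the quantum Hamming radius. Between induced states it decreases gradually as the environment grows. The coupling distances stay asymptotically at their pure-state value as long as $s=o(D)$, and then collapse.

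We have not determined $W_p^H$ when $s/D$ is a fixed constant below $C_0$, beyond the bounds of Proposition 9. We have also not identified the bounded term in Proposition 6, or the leading constant in Proposition 11. Our moment argument uses the geometry of Hamming balls, and does not address the general error sets of [5].

## Appendix A. Auxiliary proofs

### A.1 Three estimates on large balls

Call a radius $r$ *heavy* if $D\exp(-\sqrt n)\le V_r\le D$, and *light* if $V_r<D\exp(-\sqrt n)$. Heavy radii are uniformly of the form $(\lambda+o(1))n$.

**Lemma 14.** There is $\eta=\exp(-\kappa n)$ such that the following hold. Let $r,r',r''$ be heavy, let $a,b$ be independent and uniform on $B_r,B_{r'}$, and let $u\in\mathbb G$.

(a) $\mathbb P[|a+u|\le\lambda n/2]\le\eta$.

(b) If $|u|\ge\lambda n/4$, then $|\hat\mu_r(u)|\le\eta$.

(c) $\mathbb P[|a+b+u|\le r'']\le\eta$.

*Proof.* The probability in (a) is at most $V_{\lambda n/2}/V_r$, which is exponentially small.

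Let $\nu$ be the law on $\mathbb Z_d^2$ with mass $1-\lambda$ at zero and mass $\lambda/(d^2-1)<1-\lambda$ at each other point. Every point of a heavy ball has $\nu^{\otimes n}$-mass at least $\exp(-o(n))/D$. The uniform law on the ball is therefore at most $\exp(o(n))\nu^{\otimes n}$.

For (b), the mean of $\chi(a,u)$ given the support of $a$ has modulus at most $3^{-|\operatorname{supp}a\cap\operatorname{supp}u|}$. Hence $|\hat\mu_r(u)|\le\exp(o(n))(1-2\lambda/3)^{|u|}$.

For (c), under the product laws the coordinates of $a+b+u$ are independent. By Cauchy–Schwarz, each vanishes with probability at most $\sum_x\nu(x)^2<1-\lambda$. Since $r''=(\lambda+o(1))n$, Hoeffding's inequality finishes the proof. $\square$

### A.2 Proof of Proposition 4 on almost orthogonality

Let $\xi_1,\dots,\xi_K$ be independent complex Gaussian vectors with covariance $\mathbb I/D$. From here on, $G$ denotes the Gram matrix of the $P_a\xi_k$, $|a|\le r_k$. With $m=2n$, we will prove

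$$
\mathbb E\operatorname{Tr}(G-\mathbb I)^m\le D\,\delta^{m/2}(100^m+1). \tag{8}
$$

This implies the proposition. Markov's inequality gives $\|G-\mathbb I\|_\infty\le\epsilon=C\sqrt\delta$ with probability at least $1-\exp(-n)$, and we choose $\delta_0$ so that $\epsilon\le\frac12$. Obtain the $|\psi_k\rangle$ from the $\xi_k$ by Gram–Schmidt. For each $a$, the indices with $r_k\ge|a|$ form an initial segment. The Gram matrix of the $\xi_k$ in that segment is a principal submatrix of $G$, so the change of basis on it has squared singular values in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$. Taking the direct sum over $a$, the Gram matrix of the $P_a|\psi_k\rangle$ has spectrum in $[\frac{1-\epsilon}{1+\epsilon},\frac{1+\epsilon}{1-\epsilon}]$, as required.

To prove (8), we expand the moment over permutations and show that all but $100^m$ of them are negligible.

**Step 1: expansion into flows.** Put $N=\delta D$. With indices modulo $m$ and $F_e=P_{a_e}^\dagger P_{a_{e+1}}$,

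$$
\operatorname{Tr}(G-\mathbb I)^m=\sum_{\mathbf k}\ \sum_{\mathbf a:\,|a_e|\le r_{k_e}}\ \prod_{e=1}^m\Big(\langle\xi_{k_e},F_e\xi_{k_{e+1}}\rangle-\mathbb E\langle\xi_{k_e},F_e\xi_{k_{e+1}}\rangle\Big).
$$

Wick's formula pairs the ket in factor $e$ with the bra in factor $\pi(e)$, for a permutation $\pi$. The centring removes all $\pi$ with a fixed point, so the number $v$ of cycles of $\pi$ is at most $m/2$. The pairing forces $\mathbf k$ to be constant on each cycle of the map $e+1\mapsto\pi(e)$. We call these cycles *faces*, and consider only such $\mathbf k$. Then

$$
\mathbb E\operatorname{Tr}(G-\mathbb I)^m=\sum_{\pi,\mathbf k}D^{v-m}S(\pi,\mathbf k),\qquad S(\pi,\mathbf k)=\sum_{\mathbf a:\,|a_e|\le r_{k_e}}\omega(\mathbf a),
$$

where $\omega(\mathbf a)$ is the product, over the cycles of $\pi$, of $D^{-1}\operatorname{Tr}[F_eF_{\pi(e)}F_{\pi^2(e)}\cdots]$.

Form a multigraph $\Gamma$ with one vertex for each of these cyclic words. Edge $e$ runs from the word containing the letter $P_{a_e}$ to the word containing $P_{a_e}^\dagger$. Within the words, letters follow one another according to

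$$
P_{a_e}^\dagger\ \to\ P_{a_{e+1}}\ \to\ P_{a_{\pi(e)}}^\dagger . \tag{9}
$$

Thus $\Gamma$ is connected and each face is a closed trail. We have $|\omega(\mathbf a)|=1$ if $\mathbf a$ is a *flow*, meaning that the incoming and outgoing sums agree at every vertex. Otherwise $\omega(\mathbf a)=0$.

Given a spanning tree $T$, call the other $b=m-v+1$ edges *chords*. Any assignment of values to the chords extends to exactly one flow, and every face contains a chord. Write $V(e)=V_{r_{k_e}}$, and $V(f)$ for its value on a face $f$. Then

$$
|S(\pi,\mathbf k)|\le M_T:=\prod_{e\notin T}V(e)\le N^bw(\mathbf k),\qquad w(\mathbf k)=\prod_{\text{faces }f}\frac{V(f)}N . \tag{10}
$$

We have $\sum_{\mathbf k}w(\mathbf k)\le1$ and $D^{v-m}N^b=N\delta^{m-v}\le D\delta^{m/2}$.

Call $(\pi,\mathbf k)$ *negligible* if $|S(\pi,\mathbf k)|\le N^bw(\mathbf k)/m!$. To prove (8), it suffices to show that at most $100^m$ permutations occur in non-negligible pairs. Fix such a pair. We will find a short description of $\pi$.

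**Step 2: the phase.** We use the classical encoding of a map by the contour of a spanning tree [16]. For each edge of $T$ in turn, merge the cyclic words $\alpha x$ and $\bar x\beta$ containing its two letters $x,\bar x$ into $\alpha x\beta\bar x$. The result is one cyclic word of length $2m$. Read it starting from $P_{a_1}^\dagger$, and call it the *contour*. Two edges *cross* if their letters alternate in it. By construction, tree edges do not cross one another.

The pairing of positions in the contour, with the tree pairs marked, determines $\pi$. Indeed, undoing the merges recovers the cyclic words. Starting from the first position, (9) and the pairing then recover all labels and $\pi$.

For a flow, each vertex word is a scalar, and $(\alpha P)(P^\dagger\beta)=\alpha\beta$. The contour with its tree letters erased therefore equals $\omega(\mathbf a)\mathbb I$.

For a chord $j$, let $z_j=\pm a_j$ be such that its first letter is proportional to $P_{z_j}$. Set $A_{ij}=1=-A_{ji}$ if chords $i$ and $j$ cross and $i$ starts first. Set $A_{ij}=0$ if they do not cross. Commuting letters gives

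$$
\omega(\mathbf a)=\prod_{\{i,j\}}\chi(z_i,z_j)^{A_{ij}}, \tag{11}
$$

where the product is over unordered pairs of chords.

By (9), replacing $P_{a_e}$ by $P_{a_e}P_u$ throughout a face only inserts factors $P_uP_u^\dagger$. So adding $u$ to every value on a face leaves $\omega$ unchanged. If $j$ is the only chord of its face, (11) must then be independent of $z_j$. As $\chi$ is nondegenerate, *a chord which is alone in its face crosses no chord*.

**Step 3: small cuts and the choice of tree.** Call edge $e$ heavy or light according to $r_{k_e}$. A *bond* is a minimal nonempty edge cut.

Start with the graph consisting of all vertices and the heavy edges. Repeatedly delete a bond of size between $3$ and $m^{0.8}$, until none is left. Let $\ell$ be the number of deletions, and $\Gamma'$ the remaining graph.

Take a spanning forest of $\Gamma'$. Adding one edge from each deleted bond, in reverse order, gives a spanning forest of the heavy graph. Extend it by light edges to a spanning tree $T$ of $\Gamma$. We use this tree from now on.

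We count flows by choosing values first on the light edges, then on the bonds in order of deletion, and finally on $\Gamma'$.

- The fundamental cycle of a heavy chord is heavy. The values on light edges are therefore determined by the light chords.
- Given the earlier choices, the values on the next bond $\mathcal B$ have a prescribed signed sum. The bond contains one tree edge and at least two chords. By Lemma 14(c), there are at most $\eta\prod_{e\in\mathcal B\setminus T}V(e)$ choices.
- The remaining values are determined by the chords of $\Gamma'$.

Thus $|S(\pi,\mathbf k)|\le\eta^\ell M_T$. Since $m!=\exp(O(n\ln n))$ and the pair is not negligible, $\ell<m^{0.1}$. The deleted bonds contain at most $m^{0.9}$ edges.

**Step 4: light chords.** Suppose that $q$ light chords cross some chord. By Step 2, each lies in a face with at least two chords. After setting aside one chord per face, at least $q/2$ light chords remain. Each has $V(e)/N\le n^{10}\exp(-\sqrt n)$, so (10) improves to

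$$
M_T\le N^bw(\mathbf k)\big(n^{10}\exp(-\sqrt n)\big)^{q/2}.
$$

Since the pair is not negligible, $q<m^{0.9}$.

**Step 5: removing the tree constraints.** Let $\mathcal C$ be the set of chords in $\Gamma'$, and fix the values of all other chords. The value on each edge $e$ is then a constant plus an integer linear form $L_e$ in $(z_j)_{j\in\mathcal C}$, given by the fundamental cycles. These forms vanish outside $\Gamma'$, and have signed sum zero on each bond of $\Gamma'$.

Let $T^*$ contain one tree edge for each form, up to sign, other than $0$ and the $\pm z_j$. We claim that $|T^*|\le2m^{0.2}$.

To see this, contract all the other tree edges in $\Gamma'$. The remaining edges carry nonzero forms which are distinct up to sign, so the contracted graph has no bond of size one or two. Its bonds are bonds of $\Gamma'$, so they all have size greater than $m^{0.8}$. Every endpoint of an edge of $T^*$ therefore has degree greater than $m^{0.8}$. There are at most $2m^{0.2}$ such vertices, and $T^*$ is a forest on them. This proves the claim.

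The indicator that all tree values lie in their balls is a product of functions of single variables $z_j$ and one function of $(L_e)_{e\in T^*}$. The last is a function on $\mathbb G^{T^*}$ bounded by one. By Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $|\mathbb G|^{|T^*|/2}=D^{|T^*|}$. Each character factorises over the $z_j$. Using (11), we obtain

$$
|S(\pi,\mathbf k)|\le M_TD^{2m^{0.2}}\gamma,\qquad
\gamma=\sup_{|f_j|\le1}\Big|\mathbb E\prod_{j\in\mathcal C}f_j(z_j)\prod_{\{i,j\}\subseteq\mathcal C}\chi(z_i,z_j)^{A_{ij}}\Big|. \tag{12}
$$

Here the $z_j$ are independent and uniform on their heavy balls.

**Step 6: cancellation.** Divide the contour into $O(m^{0.4})$ consecutive blocks of length at most $m^{0.6}$. The *type* of a chord is the pair of blocks containing its ends.

Look in $\mathcal C$ for distinct chords $i,i',j$ such that $i,i'$ have the same type and $j$ crosses exactly one of them. Record the triple, and discard every chord of $\mathcal C$ with an end in a block of that type. Repeat among the surviving chords until no such triple exists. Let the recorded triples be $(i_t,i'_t,j_t)$, for $1\le t\le h$.

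A chord $j$ with no end in the blocks of $i$ satisfies $A_{ij}=A_{i'j}$. Hence each triple is discarded in its own round, the $3h$ chords are distinct, and

$$
A_{i_tj_t}-A_{i'_tj_t}=\pm1,\qquad A_{i_tj_{t'}}=A_{i'_tj_{t'}}\quad(t'>t). \tag{13}
$$

Put $I=\{i_t,i'_t:t\le h\}$ and $J=\{j_t:t\le h\}$, and fix all variables outside $I\cup J$. The expectation in (12) takes the form

$$
\mathbb E\,f(z_I)f'(z_J)\prod_{i\in I}\chi\Big(z_i,\sum_{j\in J}A_{ij}z_j\Big),\qquad|f|,|f'|\le1 .
$$

Apply Cauchy–Schwarz in $z_I$, with $z'_J$ an independent copy of $z_J$. The squared modulus is at most

$$
\mathbb E\prod_{i\in I}|\hat\mu_{r_{k_i}}(y_i)|,\qquad y_i=\sum_{j\in J}A_{ij}(z_j-z'_j).
$$

By Lemma 14(b), the two factors belonging to round $t$ have product at most $\eta+\mathbf 1[|y_{i_t}-y_{i'_t}|\le\lambda n/2]$. By (13), $y_{i_t}-y_{i'_t}$ equals $\pm(z_{j_t}-z'_{j_t})$ plus a function of the variables from earlier rounds. Integrating from $t=h$ down to $t=1$ with Lemma 14(a) gives $\gamma^2\le(2\eta)^h$.

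If $h\ge m^{0.3}$, then (12) would make the pair negligible. So $h<m^{0.3}$, and at most $2m^{0.9}$ chords were discarded.

**Step 7: describing the permutation.** Call a chord *exceptional* if it lies in a deleted bond, is light and crosses a chord, or was discarded in Step 6. There are at most $4m^{0.9}$ exceptional chords. Call a surviving chord of $\mathcal C$ *short* if both ends lie in one block, and *long* otherwise. The absence of further triples has two consequences.

First, among surviving chords of one type, either every pair crosses or none does. Otherwise some chord of that type would cross one chord of that type and miss another. In either case, the positions of their first and second ends determine their pairing.

Second, let $i,i'$ be long chords of one type. No long chord $j$ of another type has an end between their first ends. Otherwise the other end of $j$ would lie in neither of their blocks, so $j$ would cross exactly one of $i,i'$. The same holds for second ends. Thus, among the ends of all long chords, those of a given type form two intervals.

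We can now describe the paired contour.

1. Give each of the $2m$ positions one of eight symbols: first or second end of a tree edge; first or second end of a non-exceptional light chord; first or second end of a short chord; end of a long chord; end of an exceptional chord. The tree edges and the non-exceptional light chords are each noncrossing, so their pairings are determined.
2. For each block, record whether its short chords cross. For each of the $O(m^{0.8})$ long types, record its two intervals, possibly empty, and whether its chords cross.
3. List the pairs of ends of the exceptional chords.

For large $n$, there are at most $8^{2m}(2m)^{O(m^{0.9})}\le100^m$ such descriptions. By Step 2, each determines at most one $\pi$. This proves (8), and with it Proposition 4. $\square$
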